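# Where to linearize the constraint in the subgradient extragradient method: a sharp condition on smoothness and step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Lipschitz-continuous monotone variational inequalities on a level set $\{c\le 0\}$ of a convex function in a Hilbert space, assuming that solutions exist and have Lagrange multipliers. The method of He and Wu replaces this set by the half-space obtained by linearizing $c$ at the current iterate. We ask what can be achieved when the point of linearization is chosen freely. Let $\omega$ be a concave modulus of continuity of $c'$. If $\int_0^1\omega(t)^3t^{-2}\,dt<\infty$, we linearize at a running average and use steps that stay away from zero and involve no constant of $c$. The averages then converge weakly to a solution, with gap $O(1/n)$ on bounded sets and constraint violation $o(1/n)$. If the integral diverges and the space is infinite-dimensional, every deterministic choice of boundedly many points per iteration, with steps staying away from zero, produces unbounded iterates on some problem. This remains true when all earlier half-spaces are kept. For Hölder gradients the dividing exponent is $1/3$, and $1/3$ itself fails. Both results are cases of a series criterion that also covers decreasing steps.

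**MSC:** 47J20; 65K15; 90C25; 90C33

**Keywords:** variational inequalities; subgradient extragradient method; level set; half-spaces; modulus of continuity; convergence rate

## 1 Introduction

Let $H$ be a real Hilbert space, $f:H\to H$ a monotone Lipschitz-continuous mapping and $c:H\to\mathbb R$ a continuous convex function. Put $C=\{x\in H\mid c(x)\le0\}$. We consider the problem of finding $u\in C$ such that

$$\langle f(u),x-u\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$

and write $\mathrm{SOL}(C,f)$ for its solution set. Each point $w$, with a subgradient $c'(w)\in\partial c(w)$, determines a *cut*

$$K(w)=\{x\in H\mid c(w)+\langle c'(w),x-w\rangle\le0\}\supset C.$$

Korpelevich's extragradient method [1] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [2] replaced the second projection by one onto a half-space. He and Wu [3], using the cuts of Fukushima [4], replaced the first one too. Their iteration is

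$$y_k=P_{C_k}\big(x_k-\beta_kf(x_k)\big),\qquad x_{k+1}=P_{T_k}\big(x_k-\beta_kf(y_k)\big),\tag{1.2}$$

where $C_k=K(x_k)$ and

$$T_k=\{x\in H\mid\langle x_k-\beta_kf(x_k)-y_k,x-y_k\rangle\le0\}.\tag{1.3}$$

They proved weak convergence when $c'$ is $M_1$-Lipschitz-continuous and $\|f\|\le M_2\|c'\|$ on $\partial C$. Their step size test contains the product $M_1M_2$, which must be known. They also obtained an $O(1/n)$ gap estimate for an average of the $y_k$, but this average plays no part in their iteration.

Nothing in (1.2) forces the cut to be taken at $x_k$. This raises the question of the present paper: *if the cuts may be placed anywhere, how smooth must $c$ be for (1.2) to work with steps of a given size?*

Let $\omega$ be a concave modulus of continuity of $c'$. Let $\{\sigma_k\}$ be a positive nonincreasing sequence with $k\sigma_k\to\infty$, which describes the size of the steps. The answer is the condition

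$$\sum_{k=1}^\infty\Big(\sup_{0\le t\le1}\big[\sigma_k\omega(t)-kt\big]\Big)^2<\infty.\tag{1.4}$$

For constant $\sigma_k$ it is equivalent to

$$\int_0^1\frac{\omega(t)^3}{t^2}\,dt<\infty.\tag{1.5}$$

Suppose that (1.4) holds and that solutions exist and have Lagrange multipliers. We show that one cut per iteration, placed near a weighted average of the $y_k$, keeps the iterates bounded and makes this average converge weakly to a solution. No constant of $c$ enters the step size test. Conversely, suppose that (1.4) fails and $H$ is infinite-dimensional. Then every deterministic rule with boundedly many new cuts per iteration, and with $\inf_k\beta_k/\sigma_k>0$, diverges on some such problem with constant $f$.

Several earlier results are close to ours. Bello Cruz and Iusem [5] proved ergodic convergence of a half-space method with square summable steps. For Lipschitz-continuous constraint gradients, Boob, Deng and Khalafi [6] obtained the rate $O(1/n)$ by a primal-dual method, and Zhang, He and Muehlebach [7] obtained $O(1/\sqrt n)$ by a primal method for bounded monotone operators. The constant-step primal extragradient method of Yao et al. [8] has gap $O(1/n)$, but its bound on the constraint violation does not tend to zero.

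The idea of linearizing constraints at an average comes from accelerated gradient methods. It was used by Zhang and Lan [9] for smooth minimization and by Deng, Lan and Lin [10] for minimization with $\alpha$-Hölder gradients, where the optimal complexity is $O(\epsilon^{-2/(1+3\alpha)})$. Wu, Luo and Ouyang [11] carried it over to monotone variational inequalities on compact subsets of $\mathbb R^d$ with Lipschitz-continuous constraint gradients. With a line search on the curvature of $c$ and an inner loop, they need $O(1/\epsilon)$ values of $f$ and only $O(1/\sqrt\epsilon)$ gradients of $c$.

These complexity bounds already single out $\alpha=1/3$ as the exponent compatible with the rate $1/n$. They do not decide whether an infinite run on a fixed problem converges. Indeed, at $\alpha=1/3$ they allow the rate $1/n$, whereas (1.5) fails. To our knowledge, neither the sufficiency nor the necessity of (1.4) has been established before.

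Section 2 collects auxiliary facts and analyzes (1.4). Section 3 describes the algorithm. Its convergence is proved in Section 4 and its rate in Section 5. Section 6 proves that (1.4) is necessary.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The projection onto a nonempty closed convex set $D$ satisfies

$$\langle x-P_Dx,v-P_Dx\rangle\le0,\qquad\|P_Dx-v\|^2\le\|x-v\|^2-\|x-P_Dx\|^2\tag{2.1}$$

for all $x\in H$ and $v\in D$. Since $f$ is continuous and monotone, Minty's lemma gives

$$\mathrm{SOL}(C,f)=\{z\in C\mid\langle f(v),z-v\rangle\le0,\ \forall v\in C\}.\tag{2.2}$$

See [12] for these facts. The next lemma is the argument behind Opial's lemma and its ergodic version [13].

**Lemma 2.1** *Let $\{z_n\}$ be bounded, with all its weak cluster points in a set $S$. If $\langle z_n,u-u'\rangle$ converges for all $u,u'\in S$, then $\{z_n\}$ converges weakly to a point of $S$.*

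*Proof* Two weak cluster points $u,u'$ satisfy $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, so they coincide. □

**Lemma 2.2** (Hardy's inequality [14, Theorem 331]) *If $\delta_j\ge0$, then $\sum_{j\ge1}\big(\sum_{i\ge j}\delta_i\big)^2\le4\sum_{j\ge1}j^2\delta_j^2$.*

**Definition 2.3** A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$.

A modulus is continuous on $(0,\infty)$, and $\omega(t)/t$ is nonincreasing there. We allow $\omega(0+)>0$ in order to include nonsmooth functions. From now on we fix a modulus $\omega$ and a positive nonincreasing sequence $\{\sigma_k\}_{k\ge1}$ with $k\sigma_k\to\infty$. For $\eta>0$, put

$$r_k(\eta)=\sup_{0\le t\le1}\big[\sigma_k\omega(t)-\eta kt\big]\in[0,\sigma_1\omega(1)].$$

**Lemma 2.4**

(i) *For every $\eta>0$, condition (1.4) is equivalent to $\sum_kr_k(\eta)^2<\infty$.*

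(ii) *If $\sigma_k\equiv\sigma$, then (1.4) is equivalent to (1.5).*

(iii) *If $\omega(t)=Lt^\alpha$ for $t>0$ and $\sigma_k=\sigma k^{-s}$, where $0\le\alpha\le1$ and $0\le s<1$, then (1.4) is equivalent to $3\alpha+2s>1$.*

*Proof* (i) The number $r_k(\eta)$ is nonincreasing in $\eta$, and $r_k(\eta/2)\le r_{\lfloor k/2\rfloor}(\eta)$ for $k\ge2$. So the convergence of the series does not depend on $\eta$.

(ii) Put $\omega^\sharp(s)=\sup_{0\le t\le1}[\omega(t)-st]$. This function is bounded and nonincreasing, and $r_k(1)=\sigma\omega^\sharp(k/\sigma)$. Hence (1.4) means that $\int_0^\infty\omega^\sharp(s)^2ds<\infty$. If $\omega(0+)>0$, then both (1.4) and (1.5) fail.

Let $\omega(0+)=0$. For $0<y<\omega(1)$, let $\tau(y)\in(0,1)$ be the unique solution of $\omega(t)=y$. The set $\{s>0\mid\omega^\sharp(s)>y\}$ is an interval of length

$$\Lambda(y)=\sup_{0<t\le1}\frac{\omega(t)-y}{t}.$$

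Only $t>\tau(y)$ contribute positive values, so $\Lambda(y)\le y/\tau(y)$. If $2y<\omega(1)$, the choice $t=\tau(2y)$ gives $\Lambda(y)\ge y/\tau(2y)$. Thus

$$\int_0^\infty\omega^\sharp(s)^2ds=\int_0^{\omega(1)}2y\Lambda(y)\,dy$$

is finite exactly when $\int_0^{\omega(1)}y^2/\tau(y)\,dy$ is finite. On the other hand, Tonelli's theorem gives

$$\int_0^1\frac{\omega(t)^3}{t^2}\,dt=\int_0^{\omega(1)}3y^2\Big(\frac1{\tau(y)}-1\Big)dy.$$

(iii) If $\alpha=1$, then $r_k(1)=0$ for large $k$. If $\alpha<1$, direct maximization shows that, for large $k$, $r_k(1)$ is a positive constant times $k^{-(s+\alpha)/(1-\alpha)}$. □

**Lemma 2.5** *If (1.4) fails, there is a nonincreasing sequence $\{t_k\}\subset(0,1]$ such that*

$$\sum_kk^2t_k^2<\infty,\qquad\sum_k\sigma_k^2\omega(t_k)^2=\infty.\tag{2.3}$$

*Proof* For integers $m\ge1$, put $t_k(m)=\max\{t\in[0,1]\mid\sigma_k\omega(t)\ge mkt\}$. This number is nonincreasing in both $k$ and $m$, and $r_k(m)\le\sigma_k\omega(t_k(m))$. By Lemma 2.4(i), $\sum_k\sigma_k^2\omega(t_k(m))^2=\infty$ for each $m$. In particular, all the $t_k(m)$ are positive.

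Every term of these series is at most $B=\sigma_1^2\omega(1)^2$. We can therefore split the positive integers into consecutive finite blocks $I_1,I_2,\dots$ with

$$1\le\sum_{k\in I_m}\sigma_k^2\omega(t_k(m))^2\le1+B.$$

Set $t_k=t_k(m)$ for $k\in I_m$. This sequence is nonincreasing, and the second series in (2.3) diverges. Since $kt_k\le\sigma_k\omega(t_k)/m$ on $I_m$, the first series is at most $(1+B)\sum_mm^{-2}$. □

## 3 The averaged-cut subgradient extragradient method

We work under the following conditions.

**Condition 3.1** The set $\mathrm{SOL}(C,f)$ is nonempty, and every $u\in\mathrm{SOL}(C,f)$ has a multiplier $\lambda_u\ge0$, that is,

$$\langle f(u),x-u\rangle+\lambda_uc(x)\ge0,\quad\forall x\in H.\tag{3.1}$$

**Condition 3.2** The mapping $f$ is monotone and $\kappa$-Lipschitz-continuous on $H$ for some $\kappa>0$.

**Condition 3.3** The function $c$ is continuous and convex, and the selection $c'(x)\in\partial c(x)$ satisfies $\|c'(x)-c'(y)\|\le\omega(\|x-y\|)$ for all $x,y\in H$.

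A solution $u$ minimizes $\langle f(u),\cdot\rangle$ over $C$. Hence (3.1) holds under Slater's condition $\inf c<0$, by the Lagrange multiplier theorem.

The assumptions of [3] imply Conditions 3.1–3.3 with $\omega(t)=M_1t$. Indeed, if $f(u)=0$, we take $\lambda_u=0$. Otherwise $u\in\partial C$, so $c'(u)\ne0$ and Slater's condition holds.

**Algorithm 3.4** (The averaged-cut subgradient extragradient method)

*Step 1:* choose $x_1\in H$ and $\nu,\rho\in(0,1)$. Set $z_0=x_1$, $\beta_0=\sigma_1$ and $k=1$.

*Step 2:* construct

$$w_k=\frac{(k-1)z_{k-1}+2x_k}{k+1},\qquad C_k=K(w_k).\tag{3.2}$$

*Step 3:* set $\beta_k=\min\{\sigma_k,\beta_{k-1}\}\rho^{m_k}$, where $m_k$ is the least nonnegative integer for which $y_k=P_{C_k}(x_k-\beta_kf(x_k))$ satisfies

$$\beta_k\|f(x_k)-f(y_k)\|\le\nu\|x_k-y_k\|.\tag{3.3}$$

*Step 4:* with $T_k$ given by (1.3), compute

$$x_{k+1}=P_{T_k}\big(x_k-\beta_kf(y_k)\big),\qquad z_k=\frac{(k-1)z_{k-1}+2y_k}{k+1}.\tag{3.4}$$

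Increase $k$ by one and return to Step 2.

Each iteration evaluates $c$ and $c'$ at one point. Neither $\kappa$, $\omega$ nor a multiplier is used.

Every trial step not exceeding $\nu/\kappa$ passes (3.3). By induction, $\beta_k\ge\min\{\sigma_k,\rho\nu/\kappa\}$. Thus $\{\beta_k\}$ is nonincreasing and

$$\vartheta\sigma_k\le\beta_k\le\sigma_k,\qquad\vartheta=\min\Big\{1,\frac{\rho\nu}{\kappa\sigma_1}\Big\}.\tag{3.5}$$

With $A_n=n(n+1)/2$, we have $z_n=A_n^{-1}\sum_{k=1}^nky_k$.

The familiar two-cycle of the gradient method shows why the cut has to be moved.

**Example 3.5** On $\mathbb R^2$, take $f\equiv(0,1)$ and $c(a,b)=|a|^{1+\alpha}/(1+\alpha)-b$, where $0<\alpha<1$. For any $\beta>0$, put

$$a_0=(\beta/2)^{1/(1-\alpha)},\qquad b_0=\Big(\frac1{1+\alpha}-2\Big)a_0^{1+\alpha}<0.$$

At $x=(a_0,b_0)$, the point $x-\beta f(x)-\beta c'(x)=(-a_0,b_0)$ lies on the boundary of $K(x)$. It is therefore the projection of $x-\beta f(x)$ onto $K(x)$. So (1.2), with $C_k=K(x_k)$ and $\beta_k\equiv\beta$, alternates between the points $(\pm a_0,b_0)$. Its averages tend to $(0,b_0)\notin C$.

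## 4 Convergence theorems for the algorithm

Throughout this section Conditions 3.1–3.3 are assumed, and the sequences come from Algorithm 3.4. We write

$$d_k=\|x_k-y_k\|,\qquad b_k=\frac{\beta_k}k,\qquad G_n=\sum_{k=1}^nk\,d_k\,\omega\Big(\frac{2d_k}{k+1}\Big),\qquad G_0=0.$$

The first lemma is the basic estimate of [2, 3].

**Lemma 4.1** *For all $v\in C$ and $k\ge1$,*

$$\|x_{k+1}-v\|^2\le\|x_k-v\|^2-(1-\nu^2)d_k^2-2\beta_k\langle f(v),y_k-v\rangle.\tag{4.1}$$

*Proof* By (2.1), $C\subset C_k\subset T_k$, and

$$\begin{aligned}\|x_{k+1}-v\|^2&\le\|x_k-v\|^2-\|x_k-x_{k+1}\|^2+2\beta_k\langle f(y_k),v-x_{k+1}\rangle\\&=\|x_k-v\|^2-d_k^2-\|x_{k+1}-y_k\|^2-2\beta_k\langle f(y_k),y_k-v\rangle\\&\quad+2\langle x_k-\beta_kf(y_k)-y_k,x_{k+1}-y_k\rangle.\end{aligned}$$

Since $x_{k+1}\in T_k$, the last term is at most

$$2\beta_k\langle f(x_k)-f(y_k),x_{k+1}-y_k\rangle\le\nu^2d_k^2+\|x_{k+1}-y_k\|^2,$$

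where we used (3.3). The monotonicity of $f$ now gives (4.1). □

The second lemma is the usual estimate for a linearization at an average; compare [9–11].

**Lemma 4.2** *For all $n\ge1$, we have $A_nc(z_n)\le G_n$.*

*Proof* Let $\ell_k(x)=c(w_k)+\langle c'(w_k),x-w_k\rangle$. Then $\ell_k\le c$ and $\ell_k(y_k)\le0$, so (3.4) gives $A_k\ell_k(z_k)\le A_{k-1}c(z_{k-1})$. Moreover, $\|z_k-w_k\|=2d_k/(k+1)$. The subgradient inequality at $z_k$ yields

$$c(z_k)-\ell_k(z_k)\le\langle c'(z_k)-c'(w_k),z_k-w_k\rangle\le\frac{2d_k}{k+1}\,\omega\Big(\frac{2d_k}{k+1}\Big).$$

Hence $A_kc(z_k)\le A_{k-1}c(z_{k-1})+G_k-G_{k-1}$. Summing over $k$ and using $A_0=0$ proves the lemma. □

The distances from $x_k$ to a solution need not decrease, and we correct them as follows. For $u\in\mathrm{SOL}(C,f)$, put

$$Q_k=A_k\langle f(u),z_k-u\rangle+\lambda_uG_k,\qquad h_k(u)=2b_kQ_{k-1},\qquad V_k(u)=\|x_k-u\|^2+h_k(u).$$

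By Lemma 4.2 and (3.1), $Q_k\ge0$, and so $h_k(u)\ge0$.

**Lemma 4.3** *Assume (1.4). For every $u\in\mathrm{SOL}(C,f)$, the sequence $\{V_k(u)\}$ converges, and*

$$\sum_kd_k^2<\infty,\qquad\sum_k\frac{h_k(u)}k<\infty,\qquad b_nG_n\to0.\tag{4.2}$$

*Proof* Put $\varepsilon_k=b_k(G_k-G_{k-1})=\beta_kd_k\,\omega(2d_k/(k+1))$. Since $A_kz_k-A_{k-1}z_{k-1}=ky_k$, we have

$$b_k(Q_k-Q_{k-1})=\beta_k\langle f(u),y_k-u\rangle+\lambda_u\varepsilon_k.$$

Thus (4.1) with $v=u$ becomes

$$\|x_{k+1}-u\|^2+2b_kQ_k+(1-\nu^2)d_k^2\le V_k(u)+2\lambda_u\varepsilon_k.$$

The steps do not increase, so $b_k\ge(1+1/k)b_{k+1}$. Therefore

$$V_{k+1}(u)+\frac{h_{k+1}(u)}k+(1-\nu^2)d_k^2\le V_k(u)+2\lambda_u\varepsilon_k.\tag{4.3}$$

Choose $\eta>0$ with $12\lambda_u\eta\le1-\nu^2$. Let $k\ge\sigma_1\omega(1)/\eta$ and $t=2d_k/(k+1)$. If $t\le1$, then $\beta_k\omega(t)\le r_k(\eta)+\eta kt$. If $t>1$, then $\beta_k\omega(t)\le\sigma_1\omega(1)t\le\eta kt$. As $kt\le2d_k$, in both cases

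$$\varepsilon_k\le r_k(\eta)d_k+2\eta d_k^2\le3\eta d_k^2+\frac{r_k(\eta)^2}{4\eta}.\tag{4.4}$$

Inserting (4.4) into (4.3), we get, for all these $k$,

$$V_{k+1}(u)+\frac{h_{k+1}(u)}k+\frac{1-\nu^2}2d_k^2\le V_k(u)+\frac{\lambda_u}{2\eta}r_k(\eta)^2.$$

The last term is summable by Lemma 2.4(i). Since $V_k(u)\ge0$, this sequence converges and both series in (4.2) are finite.

Now (4.4) shows that $\sum_k\varepsilon_k<\infty$. Because $b_n$ decreases to $0$, dominated convergence gives $b_nG_n=\sum_{k\le n}(b_n/b_k)\varepsilon_k\to0$. □

The term $h_{k+1}(u)/k$ in (4.3) is gained by averaging with the weights $k$. It plays the role of the additional damping in the work of Chambolle and Dossal [15].

**Theorem 4.4** *Assume Conditions 3.1–3.3 and (1.4). Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 3.4 are bounded, and $\{z_n\}$ converges weakly to a point $z\in\mathrm{SOL}(C,f)$.*

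*Proof* The boundedness of $\{x_k\}$, $\{y_k\}$ and $\{z_n\}$ follows from Lemma 4.3. For $v\in C$, put $R_v=\sup_k\|x_k-v\|$. By (4.1),

$$2k\langle f(v),y_k-v\rangle\le\frac{\|x_k-v\|^2-\|x_{k+1}-v\|^2}{b_k}.$$

Since $1/b_k$ increases, summation by parts bounds the sum of the right-hand sides over $k\le n$ by $R_v^2/b_n$. Together with Lemma 4.2, this gives

$$\langle f(v),z_n-v\rangle\le\frac{R_v^2}{(n+1)\beta_n},\qquad c(z_n)\le\frac{2b_nG_n}{(n+1)\beta_n}.\tag{4.5}$$

By (3.5), $n\beta_n\to\infty$, so both bounds tend to zero. As $c$ is weakly lower semicontinuous, (2.2) shows that every weak cluster point of $\{z_n\}$ is a solution.

Let $u$ be a solution. Since $k^2/A_n\le2$ for $k\le n$, (4.2) and dominated convergence give

$$\frac1{A_n}\sum_{k=1}^nk\,h_k(u)=\sum_{k=1}^n\frac{k^2}{A_n}\cdot\frac{h_k(u)}k\to0.$$

Consequently $A_n^{-1}\sum_{k\le n}k\|x_k-u\|^2$ converges, with the same limit as $V_k(u)$. Subtracting these expressions for two solutions $u,u'$, we see that $A_n^{-1}\sum_{k\le n}k\langle x_k,u-u'\rangle$ converges. Since $d_k\to0$, so does $\langle z_n,u-u'\rangle$. Lemma 2.1 completes the proof. □

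If the cut of He and Wu is retained alongside the new one, the iterates themselves converge in two important cases.

**Theorem 4.5** *Assume Conditions 3.1–3.3 and (1.5), and let $\sigma_k\equiv\sigma$. In Algorithm 3.4, take $C_k=K(w_k)\cap K(x_k)$. Suppose that*

(a) *$f$ is constant on $\mathrm{SOL}(C,f)$, or*

(b) *$H$ is finite-dimensional.*

*Then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge weakly to the same solution.*

Case (a) includes gradients of convex functions, cocoercive mappings and strictly monotone mappings.

*Proof* The preceding proofs use only that $C_k$ is closed and convex with $C\subset C_k\subset K(w_k)$, so they remain valid. It suffices to treat $\{x_k\}$.

Since $y_k\in K(x_k)$, we have $c(x_k)\le\|c'(x_k)\|d_k$. For $v\in C$, monotonicity and (2.1) give

$$\langle f(v),x_k-v\rangle\le\langle f(x_k),x_k-v\rangle\le d_k\Big(\|f(x_k)\|+\frac{\|y_k-v\|}{\beta_k}\Big).$$

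Both bounds tend to zero, because $f$ and $c'$ are bounded on bounded sets and $\beta_k\ge\vartheta\sigma$. Hence all weak cluster points of $\{x_k\}$ are solutions.

Fix a solution $u_0$. For every solution $u$, (1.1) and (2.2) give $\langle f(u),u_0-u\rangle=0$. Put $\xi_k=2b_kA_{k-1}(z_{k-1}-u_0)$. Since $b_kG_{k-1}\to0$, we obtain

$$h_k(u)=\langle f(u),\xi_k\rangle+o(1).\tag{4.6}$$

*Case* (a). By (4.6), $h_k(u)-h_k(u')\to0$ for any two solutions. The convergence of $V_k(u)-V_k(u')$ then implies that of $\langle x_k,u-u'\rangle$, and Lemma 2.1 applies.

*Case* (b). Choose solutions $u_1,\dots,u_m$ whose images under $f$ span the linear hull of $f(\mathrm{SOL}(C,f))$. By (4.2), there is a subsequence along which $\sum_ih_k(u_i)\to0$. By (4.6), $h_k(u)\to0$ along this subsequence for every solution $u$. Pass to a further subsequence along which $x_k$ tends to some solution $u$. Along it, $V_k(u)\to0$. Since the whole sequence $\{V_k(u)\}$ converges, $x_k\to u$. □

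## 5 Convergence rate of the averaged-cut method

As the averages may lie outside $C$, we estimate both the gap and the constraint violation.

**Theorem 5.1** *Assume Conditions 3.1–3.3 and (1.4). For every nonempty bounded set $D\subset C$, Algorithm 3.4 satisfies*

$$\sup_{v\in D}\langle f(v),z_n-v\rangle\le\frac{\sup_{v\in D}R_v^2}{\vartheta(n+1)\sigma_n},\qquad\max\{c(z_n),0\}=o\Big(\frac1{n\sigma_n}\Big),\tag{5.1}$$

*where $R_v=\sup_k\|x_k-v\|$ is bounded on $D$. If $\sigma_k\equiv\sigma$ and $\omega(t)=Lt^\alpha$ with $1/3<\alpha\le1$, then the first bound is $O(1/n)$ and*

$$c(z_n)\le2^{1+\alpha}L\Big(\sum_{k=1}^\infty d_k^2\Big)^{(1+\alpha)/2}n^{-(1+3\alpha)/2}.\tag{5.2}$$

*Proof* The estimates (5.1) follow from (4.5), (4.2) and (3.5). In the Hölder case, Hölder's inequality gives

$$G_n\le2^\alpha Ln^{1-\alpha}\sum_{k=1}^nd_k^{1+\alpha}\le2^\alpha Ln^{3(1-\alpha)/2}\Big(\sum_{k=1}^\infty d_k^2\Big)^{(1+\alpha)/2}.$$

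Now (5.2) follows from Lemma 4.2 and $A_n\ge n^2/2$. □

Thus, under the assumptions of [3] and without knowledge of $M_1$ or $M_2$, the gap is $O(1/n)$ and the constraint violation is $O(1/n^2)$.

## 6 Necessity of the step size condition

We first specify the methods to which the converse applies.

**Definition 6.1** Let $N\ge1$. A *cutting scheme with $N$ calls* acts as follows in iteration $k$.

1. It evaluates $c$ and $c'$ at $N$ points, chosen one after another.
2. It selects $\beta_k>0$ and a set $C_k$, which is the intersection of a nonempty family of cuts $K(w)$ at points $w$ evaluated so far.
3. It performs (1.2)–(1.3).

Its decisions are deterministic functions of $x_1$, of the whole mapping $f$, and of the values of $c$ and $c'$ already obtained.

Repeated points are allowed, so this also covers schemes with at most $N$ calls. The method of [3], Algorithm 3.4 and the variant in Theorem 4.5 are cutting schemes. So is any version of (1.2) that stores all its cuts.

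We follow the resisting oracle technique of Nemirovski and Yudin [16], with a smoothed maximum of affine functions as in Guzmán and Nemirovski [17]. Here one function has to resist for infinitely many iterations and still attain its minimum. For this reason each affine piece has its own slope and its own smoothing scale.

Suppose that (1.4) fails, and let $\{t_k\}$ be given by Lemma 2.5. For $j\ge1$, put

$$\delta_j=t_{\lceil j/N\rceil},\qquad\gamma_j=\tfrac12\omega(\delta_j),\qquad s_j=\sum_{i\ge j}\delta_i.$$

These sequences are positive and nonincreasing. Moreover $\sum_jj^2\delta_j^2\le N^3\sum_kk^2t_k^2<\infty$, so $\sum_js_j^2<\infty$ by Lemma 2.2.

Let $e,e_1,e_2,\dots$ be orthonormal in $H$, and let $\Delta=\{p\in\ell^2\mid p_j\ge0,\ \sum_jp_j\le1\}$. Define

$$\Phi(p,x)=\sum_{j\ge1}\gamma_jp_j\Big(\langle e_j,x\rangle+s_j-\tfrac12\delta_jp_j\Big),\qquad g(x)=\max_{p\in\Delta}\Phi(p,x),$$

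$$c(x)=g(x)-\langle e,x\rangle,\qquad f(x)\equiv e.\tag{6.1}$$

The set $\Delta$ is closed, bounded and convex in $\ell^2$, and $\Phi(\cdot,x)$ is continuous and strictly concave. So the maximum is attained at a unique point $p(x)$.

**Lemma 6.2** *The problem (6.1) has the following properties.*

(i) *The function $c$ is convex, Lipschitz-continuous and Gâteaux differentiable, with*

$$c'(x)=q(x)-e,\qquad q(x)=\sum_j\gamma_jp_j(x)e_j.$$

(ii) *Conditions 3.1–3.3 and Slater's condition hold, and $\|f\|\le\|c'\|$ everywhere.*

(iii) *If $\langle e_j,x\rangle=0$ for all $j\ge i$, then $p_j(x)=0$ for $j>i$ and $\sum_{j\le i}p_j(x)=1$. In particular, $c(x)$ and $c'(x)$ are then determined by $x,e,e_1,\dots,e_i$.*

*Proof* The function $g$ is a maximum of affine functions whose gradients have norm at most $\gamma_1$. So it is convex and Lipschitz-continuous, and $q(x)\in\partial g(x)$. The partial derivatives of $\Phi(\cdot,x)$ at $p(x)$ are

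$$\varphi_j=\gamma_j\big(\langle e_j,x\rangle+s_j-\delta_jp_j(x)\big).$$

Let $t=\|x-x'\|>0$ and $\zeta=q(x)-q(x')$. The coordinates of $\zeta$ are $\zeta_j=\gamma_j(p_j(x)-p_j(x'))$. Adding the first-order optimality conditions for $p(x)$ and $p(x')$, we obtain

$$\sum_j\frac{\delta_j}{\gamma_j}\zeta_j^2\le\langle\zeta,x-x'\rangle\le t\|\zeta\|.\tag{6.2}$$

(i) As $x'\to x$, the vector $\zeta$ stays bounded and, by (6.2), each $\zeta_j$ tends to zero. So $q(x')\rightharpoonup q(x)$. For $v\in H$ and $\tau>0$,

$$\langle q(x),v\rangle\le\frac{g(x+\tau v)-g(x)}\tau\le\langle q(x+\tau v),v\rangle.$$

Letting $\tau\to0$ proves Gâteaux differentiability.

(ii) Put $a=\omega(t)/2$. If $\delta_j>t$, then $\delta_j/\gamma_j\ge t/a$, because $\omega(t)/t$ is nonincreasing. Hence (6.2) gives $\sum_{\delta_j>t}\zeta_j^2\le a\|\zeta\|$. If $\delta_j\le t$, then $\gamma_j\le a$, so

$$\sum_{\delta_j\le t}\zeta_j^2\le a^2\sum_j\big(p_j(x)^2+p_j(x')^2\big)\le2a^2.$$

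Thus $\|\zeta\|^2\le a\|\zeta\|+2a^2$, which implies $\|\zeta\|\le2a=\omega(t)$. This is Condition 3.3. Condition 3.2 is clear, and so is $\|f\|=1\le\|c'\|$.

Taking $p=0$ shows that $g\ge0$, and therefore $\langle e,x\rangle\ge0$ on $C$. The point $u=-\sum_js_je_j$ belongs to $H$ and satisfies $g(u)=0=\langle e,u\rangle$. So $u$ is a solution, and all solutions are orthogonal to $e$. Since $\langle e,x\rangle+c(x)=g(x)\ge0$, each of them has the multiplier $1$. Finally, $c(u+e)=-1$.

(iii) We have $\varphi_i=\gamma_i(s_i-\delta_ip_i(x))\ge\gamma_is_{i+1}>0$. Hence $\sum_jp_j(x)=1$, since otherwise $p_i$ could be increased. If $p_j(x)>0$ for some $j>i$, then

$$\varphi_j<\gamma_js_j\le\gamma_is_{i+1}\le\varphi_i.$$

Moving a small mass from $j$ to $i$ would then increase $\Phi$, which is impossible. So $p(x)$ is also the unique maximizer among the vectors of $\Delta$ supported in $\{1,\dots,i\}$. This smaller problem involves only $x,e_1,\dots,e_i$. □

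**Theorem 6.3** *Let $H$ be infinite-dimensional and suppose that (1.4) fails. For every cutting scheme started at $x_1=0$, there is a problem of the form (6.1) on which either $\inf_k\beta_k/\sigma_k=0$, or*

$$\|x_k\|\to\infty\quad\text{and}\quad\Big\|\frac{\sum_{k\le n}a_ky_k}{\sum_{k\le n}a_k}\Big\|\to\infty$$

*for all weights $a_k>0$ with $\sum_ka_k=\infty$.*

*Proof* Fix a unit vector $e$ and put $f\equiv e$. Denote the successive evaluation points of the scheme by $v_1,v_2,\dots$. When $v_i$ is proposed, choose a unit vector $e_i$ orthogonal to $e,e_1,\dots,e_{i-1}$ and to $v_1,\dots,v_i$. Return the values $c(v_i)$ and $c'(v_i)$ determined by Lemma 6.2(iii).

In the end $\langle e_j,v_i\rangle=0$ whenever $j\ge i$. All the answers therefore agree with the single problem (6.1) built from $\{e_j\}$, and we have described the run of the scheme on this problem. Assume that $\beta_k\ge\theta\sigma_k$ for all $k$ and some $\theta>0$.

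Since $f$ is constant, $x_{k+1}=y_k=P_{C_k}(x_k-\beta_ke)$. The normal cone of the polyhedron $C_k$ is generated by the normals of its active cuts. Hence there are $\mu_{k,i}\ge0$ such that

$$x_{k+1}=x_k-\beta_ke-\sum_{i\le Nk}\mu_{k,i}c'(v_i).$$

Put $\pi_{j,n}=\sum_{k\le n}\sum_{i\le Nk}\mu_{k,i}p_j(v_i)$. These numbers are nonnegative and nondecreasing in $n$. By Lemma 6.2(iii), they vanish for $j>Nn$, and

$$x_{n+1}=-\sum_{j\le Nn}\gamma_j\pi_{j,n}e_j+\tau_ne,\qquad\tau_n=\sum_{j\le Nn}\pi_{j,n}-\sum_{k\le n}\beta_k.\tag{6.3}$$

The sequence $X_n=\big(\sum_j\gamma_j^2\pi_{j,n}^2\big)^{1/2}$ is nondecreasing. Suppose that it is bounded by a number $R$.

The point $x_{n+1}$ lies in at least one cut $K(v_i)$. The linearization of $g$ at $v_i$ is $\Phi(p(v_i),\cdot)$, and $s_j\ge\delta_j$. Consequently

$$\tau_n\ge\Phi(p(v_i),x_{n+1})\ge\langle q(v_i),x_{n+1}\rangle\ge-\gamma_1R.$$

Fix $n$ and put $\Pi_k=\sum_{N(k-1)<j\le Nk}\pi_{j,n}$. For every $l\le n$, (6.3) gives

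$$\sum_{k\le l}(\Pi_k-\theta\sigma_k)\ge\sum_{j\le Nl}\pi_{j,l}-\sum_{k\le l}\beta_k=\tau_l\ge-\gamma_1R.$$

The numbers $\sigma_k\gamma_{Nk}^2$ are positive and nonincreasing. Summation by parts therefore yields

$$\sum_{k\le n}\sigma_k\gamma_{Nk}^2(\Pi_k-\theta\sigma_k)\ge-\sigma_1\gamma_1^3R.\tag{6.4}$$

Let $\Gamma_n=\sum_{k\le n}\sigma_k^2\gamma_{Nk}^2$. Since $\gamma_j=\gamma_{Nk}$ for $N(k-1)<j\le Nk$, the Cauchy–Schwarz inequality gives

$$\sum_{k\le n}\sigma_k\gamma_{Nk}^2\Pi_k\le(N\Gamma_n)^{1/2}X_n.$$

Combining this with (6.4), we obtain

$$\theta\Gamma_n\le(N\Gamma_n)^{1/2}R+\sigma_1\gamma_1^3R.$$

But $\gamma_{Nk}=\omega(t_k)/2$, so $\Gamma_n\to\infty$ by (2.3). This is a contradiction. Hence $X_n\to\infty$, and $\|x_{n+1}\|\ge X_n$ proves the first assertion.

For each $j$, the coordinate $-\langle e_j,y_k\rangle=\gamma_j\pi_{j,k}$ is nonnegative and nondecreasing in $k$. So for $n\ge m$, the norm of the $n$th weighted average is at least

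$$X_m\,\frac{\sum_{m\le k\le n}a_k}{\sum_{k\le n}a_k}.$$

Letting first $n\to\infty$ and then $m\to\infty$ proves the second assertion. □

**Corollary 6.4** *Let $H$ be infinite-dimensional. The following statements are equivalent, where "every problem" means every problem satisfying Conditions 3.1–3.3, with any starting point.*

(i) *Condition (1.4) holds.*

(ii) *Some cutting scheme has bounded iterates and $\inf_k\beta_k/\sigma_k>0$ on every problem.*

(iii) *The averages $z_n$ of Algorithm 3.4 converge weakly to a solution on every problem.*

*If $\sigma_k$ is constant, they are also equivalent to (1.5) and to the following statement.*

(iv) *Some cutting scheme has $\inf_k\beta_k>0$ and iterates $x_k$ converging weakly to a solution on every problem for which $f$ is constant on $\mathrm{SOL}(C,f)$.*

*Proof* By (3.5), Lemma 2.4(ii) and Theorems 4.4 and 4.5, statement (i) implies the others. If (i) fails, Theorem 6.3 contradicts each of (ii)–(iv), since weakly convergent sequences are bounded. □

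## 7 Results and discussion

For $\alpha$-Hölder gradients and steps of order $k^{-s}$ with $0\le s<1$, Corollary 6.4 and Lemma 2.4 give the exact region $3\alpha+2s>1$. At the nonsmooth end, where $\omega(0+)>0$, condition (1.4) is the classical $\sum_k\sigma_k^2<\infty$. For constant steps the criterion also distinguishes logarithmic factors: a modulus equal to $t^{1/3}(\log(1/t))^{-a}$ near zero satisfies it exactly when $a>1/3$.

These results have three limitations.

- For the one-cut method we prove convergence of the averages only. Theorem 4.5 gives convergence of the iterates with two cuts, but leaves open the case in which $H$ is infinite-dimensional and $f$ varies on the solution set. For Lipschitz-continuous $c'$ and known $M_1M_2$, the method of [3] does cover that case.
- The algorithm does not use $\omega$ or the multipliers, but the constants in Theorem 5.1 depend on them and may be large.
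- The example in Section 6 has an unbounded level set in an infinite-dimensional space and concerns deterministic schemes of the form (1.2). We make no claim about randomized, anchored or restarted methods.

## 8 Conclusion

Moving the cut of He and Wu from the current iterate to a running average removes the constants of the constraint from the step size test. When solutions have multipliers, the averages then converge weakly, at the rate $O(1/n)$ and with nonvanishing steps, whenever $\int_0^1\omega(t)^3t^{-2}dt<\infty$. In infinite dimensions, no deterministic placement of boundedly many cuts per iteration allows nonvanishing steps in (1.2) under a weaker modulus.

## References

1. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747-756 (1976)
2. Censor, Y, Gibali, A, Reich, S: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318-335 (2011)
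3. He, S, Wu, T: A modified subgradient extragradient method for solving monotone variational inequalities. J. Inequal. Appl. **2017**, 89 (2017)
4. Fukushima, M: A relaxed projection method for variational inequalities. Math. Program. **35**, 58-70 (1986)
5. Bello Cruz, JY, Iusem, AN: An explicit algorithm for monotone variational inequalities. Optimization **61**, 855-871 (2012)
6. Boob, D, Deng, Q, Khalafi, M: First-order methods for stochastic variational inequality problems with function constraints. arXiv:2304.04778
7. Zhang, L, He, N, Muehlebach, M: Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859
8. Yao, Y, Jolaoso, LO, Shehu, Y, Yao, JC: Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981
9. Zhang, Z, Lan, G: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807
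10. Deng, Q, Lan, G, Lin, Z: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319
11. Wu, Y, Luo, Q, Ouyang, Y: Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229
12. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
13. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383-390 (1979)
14. Hardy, GH, Littlewood, JE, Pólya, G: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
15. Chambolle, A, Dossal, C: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968-982 (2015)
16. Nemirovski, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
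17. Guzmán, C, Nemirovski, A: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1-14 (2015)
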